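\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\simby}{\sqsubseteq}
\newcommand{\pre}{\mathrm{pre}}

\begin{document}
\title{A Conditional Quadratic Lower Bound\\ for Simulation at Width Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The width of a labelled transition system is the largest number of states none
of which simulates another. At bounded width the simulation preorder has a
description of linear size, as bisimilarity does. We show that at width one it
can be computed in quasi-linear time. At width two it needs essentially quadratic
time, already for deterministic systems with two labels, unless satisfiability of
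branching programs can be decided exponentially faster than by exhaustive search.
At width three, an $O(n^{1+\gamma})$ algorithm for sparse systems with $n$ states
would decide satisfiability of circuits with $k$ inputs and $s$ gates in time
$O(2^{\gamma'k}s^{1+\gamma'})$ for every $\gamma'>\gamma$. Both implications also
hold for randomised algorithms. Cycles are essential: on acyclic systems of
bounded width, quasi-linear time suffices.
\end{abstract}

\section{Introduction}
The behaviour of a process can be described by a graph of states and labelled
transitions. A state simulates another if it can answer each of its transitions
and keep doing so from the resulting states \cite{milner}. For $n$ states and $m$
transitions, this preorder can be computed in time $O(mn)$ \cite{bloom,hhk}. The
factor $n$ was later replaced by the number of simulation equivalence classes
\cite{rt,gpp,cece}, which leaves the worst case quadratic. Bisimilarity only takes
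time $O(m\log n)$ \cite{pt}. Ku\v{c}era and Mayr asked why simulation is the
harder of the two \cite{km}. Groote and Martens showed that the gap cannot be
closed if the Strong Exponential Time Hypothesis (SETH) holds, even for
deterministic systems \cite{gm}.

There is an obvious explanation for the gap. An equivalence is described by $n$
numbers, whereas a preorder may need $\Omega(n^2)$ bits. The explanation can be
tested by bounding the \emph{width} $w$ of the preorder, which is the size of its
largest antichain. By Dilworth's theorem the states are then covered by $w$
chains. The preorder is described by $O(nw)$ numbers, namely the chains and, for
each state and each chain, the least member of the chain that simulates the
state. Every coarser preorder met during refinement is equally small. The
reduction in \cite{gm} puts no bound on the width, so one may hope that simulation
at bounded width is as easy as bisimilarity.

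We show that this is true at width one and, under the hypotheses discussed below,
at no larger width.
\begin{itemize}
\item In time $O((n+m)\log n)$ one can decide whether the width is one, and if so
compute the preorder (Theorem~\ref{thm:one}).
\item An $O(n^{2-\epsilon})$ algorithm for deterministic systems of width two with
two labels would decide satisfiability of branching programs with $k$ variables
and $s$ nodes in time $2^{(1-\epsilon/2)k}s^{O(1)}$ (Theorem~\ref{thm:two}). The
hard instances compare two systems that each have width one.
\item An $O(n^{1+\gamma})$ algorithm for sparse systems of width three would decide
satisfiability of arbitrary circuits with $k$ inputs and $s$ gates in time
$O(2^{\gamma'k}s^{1+\gamma'})$, for every $\gamma'>\gamma$. A quasi-linear
algorithm would do so in time $2^{O(\sqrt{k\log k})}s^{O(1)}$
(Theorem~\ref{thm:three}).
\item On acyclic systems of bounded width the preorder can be computed in
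quasi-linear time (Theorem~\ref{thm:acyclic}).
\end{itemize}
Both lower bounds carry over to simulation equivalence at the same width, at the
price of one additional nondeterministic state.

SETH and the weaker Exponential Time Hypothesis concern formulas in conjunctive
normal form with short clauses \cite{ip}. A recent preprint announces that the
latter, and hence SETH, is false \cite{eth}. We use neither hypothesis, nor that
preprint. By \emph{BP-SETH} we mean the statement that there is no $\delta<1$ for
which satisfiability of deterministic branching programs with $k$ variables and
$s\geq k$ nodes can be decided in time $2^{\delta k}s^{O(1)}$. Hypotheses of this
kind were proposed in \cite{ahvw} as safer replacements for SETH. At width three
we need less. A quadratic bound follows from the same statement for circuits, and
a bound $n^{1+\Omega(1)}$ follows if $\mathrm{W[P]}$ is not contained in
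non-uniform FPT. We know of no refutation of any of these three assumptions.
Removing the assumptions would separate nondeterministic linear time from
deterministic almost linear time on random access machines, as we explain in
Section~\ref{sec:last}.

Apart from \cite{gm}, the closest lower bounds are those of de Oliveira Oliveira
and Wehar \cite{ow}, who derive the hardness of intersecting two unrestricted
deterministic automata from assumptions weaker than SETH. Our reduction builds on
an observation of Etessami, Papadimitriou, Rubinstein and Yannakakis \cite{epry}:
the function that maps $d$ to $d$ if $d$ satisfies a formula, and to $d+1$
otherwise, is monotone, so that least fixed points of monotone functions are hard
to find. At width three we apply a hypothetical algorithm to its own
computations. This idea is due to Paturi and Pudl\'ak \cite{pp} and Williams
\cite{williams}, and Salamon and Wehar \cite{sw} used it for circuits with
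logarithmically many inputs. To apply it to random access machines we use the
cyclic circuits of Heath, Kolesnikov and Ostrovsky \cite{hko,heath}. The algorithm
for width one is an ordered variant of Paige and Tarjan's, similar to the one that
Becker et al.\ use to sort automata \cite{becker}.

The main new step is a way to run an arbitrary program on two chains. One chain
holds a program counter $x$ and the other holds $x+d$. The input $d$ is thus
stored only in the distance between the two, and neither chain needs a state for
each pair $(x,d)$. An illegal step increases the distance by one, which is a
penalty small enough to keep all transitions monotone. A successful run decreases
the distance by one. To refute simulation, the distance must be brought below
zero, and this requires a successful run on every input.

\section{Width one implies that simulation has quasi-linear complexity}
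In this section we fix our terminology and show that a linear simulation preorder
can be found by partition refinement.

\begin{definition}
A labelled transition system (LTS) $M=(S,\Sigma,\to)$ has
\begin{itemize}
\item a set $S$ of $n$ states,
\item a finite set $\Sigma$ of labels, and
\item a set ${\to}\subseteq S\times\Sigma\times S$ of $m$ transitions.
\end{itemize}
It is \emph{deterministic} if no state has two transitions with the same label.
A relation $R$ on $S$ is a \emph{simulation} if whenever $p\mathrel{R}q$ and
$p\step{a}p'$, there is a transition $q\step{a}q'$ with $p'\mathrel{R}q'$.
\end{definition}

The largest simulation is a preorder, denoted $\simby$. We write $p\simeq q$ if
$p\simby q$ and $q\simby p$. A \emph{chain} is a set of pairwise comparable states.
The \emph{width} of $M$ is the largest size of a set of pairwise incomparable
states. If $w$ chains cover $S$, the width is at most $w$.

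Algorithms run on a word RAM whose word size is logarithmic in the input size and
running time. Its operations on words are computable in time polynomial in the
word size, as the usual arithmetic and Boolean operations are. A randomised
algorithm has a worst-case time bound and errs with probability at most $1/3$.
Labels are numbered from $1$ to at most $m$, and logarithms are to base two.

The algorithm keeps a partition of $S$ into a list of \emph{blocks}, ordered from
low to high. The list is divided into \emph{segments} of consecutive blocks. There
are two invariants.
\begin{itemize}
\item[(I1)] If $p\simby q$, then the block of $p$ is not above that of $q$.
\item[(I2)] For each block and label $a$, either no state of the block has an
$a$-successor, or all have one and the highest segment containing an
$a$-successor is the same for all of them.
\end{itemize}
Let $\pre_a(U)$ be the set of states with an $a$-successor in $U$. If $U$ is the
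union of a final part of the list, it is upward closed under $\simby$ by (I1), and
hence so is $\pre_a(U)$. Therefore (I1) is preserved if we replace a block by its
part outside $\pre_a(U)$, followed by its part inside $\pre_a(U)$. Empty parts are
dropped.

We start with one block in one segment, and establish (I2) by splitting with
$\pre_a(S)$ for each $a$. While some segment $G$ has at least two blocks, let $D$
be the smaller of its first and its last block. Cut $G$ into a lower segment $G^-$
and an upper segment $G^+$, one of which is $D$. Call $(p,a)$ \emph{affected} if
$G$ was the highest segment containing an $a$-successor of $p$. For each label
$a$, mark states as follows.
\begin{itemize}
\item If $D=G^+$, mark $p$ if $(p,a)$ is affected and $p$ has an $a$-successor in
$D$. The marked states of each block move to a new block just above it.
\item If $D=G^-$, mark $p$ if $(p,a)$ is affected and all its $a$-successors in $G$
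lie in $D$. The marked states of each block move to a new block just below it.
\end{itemize}
A new block belongs to the segment of the block it came from.

\begin{theorem}\label{thm:one}
In time $O((n+m)\log n)$ one can decide whether an LTS has width one, and if so
list its simulation equivalence classes in increasing order.
\end{theorem}
\begin{proof}
For a given label, (I2) says that all states of a block are affected or none is.
In the first case, the block is split by $\pre_a(U)$, where $U$ consists of $G^+$
and everything above it. This preserves (I1) and restores (I2).

Each transition points to a record for its source, its label and the segment of
its target. The record counts these transitions, and has a flag that says whether
the segment is the highest one for that source and label. Scanning the transitions
into $D$ before any block is split suffices to update the records and to list the
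marked states by label. A step thus takes time proportional to $|D|$ plus the
number of transitions into $D$. As $|D|\leq|G|/2$, a state lies in $D$ at most
$\log n$ times. This gives the time bound.

At the end each segment is a block. Let $p\mathrel{R}q$ if the block of $p$ is not
above that of $q$. By (I2), $R$ is a simulation if and only if, for all consecutive
blocks, each label enabled in the lower block is enabled in the upper one, with a
highest successor block that is at least as high. We test this in linear time. If
the test succeeds, then $R={\simby}$ by (I1), and the width is one.

Conversely, suppose that the width is one and $p\mathrel{R}q$. If $p$ and $q$ share
a block, then $q$ answers the transitions of $p$ within $R$ by (I2). Otherwise
$q\not\simby p$ by (I1), so $p\simby q$, and $q$ answers within
${\simby}\subseteq R$. Hence the test succeeds.
\end{proof}

\section{BP-SETH implies that width two has quadratic complexity}
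In this section we encode the question whether a program accepts all its inputs
as a single simulation question. We first lay the program out on the integers,
then turn its steps into monotone maps, and finally combine these maps into an LTS
with two labels. Our programs are more general than this section requires, so
that Section~\ref{sec:three} can use the same construction.

An input is a natural number $d$, and $d_i$ denotes its $i$-th bit, counted from
the least significant one.

\begin{definition}
A \emph{program} of size $s$ with $k$ variables has $s$ gates, one of which is the
output. Each gate $v$ has one equation, of one of the forms
\[
v=1,\qquad v=u\vee u',\qquad v=u\wedge u',\qquad v=[d_i=\beta]\wedge u,
\]
where $u,u'$ are gates, $0\leq i<k$ and $\beta\in\{0,1\}$. Exactly one gate has the
first form. The program \emph{accepts} $d$ if the output is $1$ in the least
solution of the equations. It is \emph{valid} if it accepts every $d$. It is
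\emph{disjunctive} if the third form does not occur.
\end{definition}

Equations may be cyclic. In particular, $v=v\vee v$ defines the constant $0$.
Acceptance only depends on $d$ modulo $2^k$. In the construction we assume
$k\geq1$, adding an unused variable if necessary.

\begin{definition}
A \emph{layout} consists of
\begin{itemize}
\item \emph{positions} $0,\dots,N-1$, one of which is the \emph{goal} $h$,
\item a set $C$ of \emph{choices}, which is $\{0\}$ or $\{0,1\}$, and
\item directed edges between positions, each with a \emph{guard}.
\end{itemize}
A guard is a condition on a natural number $y$ and a choice $c$. It is `true', or
$y_i=\beta$, or $c=\beta$. The \emph{type} of an edge from $x$ to $x'$ is the pair
of $x'-x$ and its guard. The edge is \emph{$(d,c)$-enabled} if its guard holds for
$y=x+d$ and $c$.

We write $W_d$ for the least set of positions that contains $h$, and contains each
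$x$ that has, for every $c\in C$, a $(d,c)$-enabled edge into $W_d$.
\end{definition}

A layout cannot read $d$ directly, and we want it to have few types of edges. For
the latter we use the Bene\v{s} network \cite[Section~3.2]{leighton}. For
$L=2^\rho$, this is a graph with $2\rho+1$ columns of $L$ vertices. Each edge leads
to the next column and changes at most one bit of the row number. Every
permutation of the rows is realised by vertex-disjoint paths from the first column
to the last, and the paths can be found in time $O(L\rho)$.

\begin{lemma}\label{lem:layout}
Consider a program of size $s$ with $k$ variables, and let $L=2^\rho$ be the least
power of two that is at least $\max(4s,2^k)$. In time $O(L\rho)$ one can construct a
layout with $O(L\rho)$ positions and $O(\rho)$ types of edges such that, for every
$d$, the program accepts $d$ if and only if $0\in W_d$. For a disjunctive program,
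$C=\{0\}$.
\end{lemma}
\begin{proof}
Take $C=\{0\}$ if the program is disjunctive, and $C=\{0,1\}$ otherwise. Write
$\langle j,r\rangle$ for the position $jL+r$, in column $j\leq 2k+2\rho$ and row
$r<L$. Edges have the guard `true' unless we say otherwise.

Give each gate $v$ its own interval of rows, starting at $r_v$. It has two rows,
followed by one row for each occurrence of $v$ as an argument. This takes at most
$4s$ rows. The interval of the output starts at $0$. The position
$\langle0,r_v\rangle$ represents $v$. For every other row $r$ of the interval there
is an edge from $\langle0,r\rangle$ to $\langle0,r-1\rangle$.

The \emph{ports} of $v$ are $\langle2k,r_v\rangle$ and $\langle2k,r_v+1\rangle$, for
its first and second argument, if present. In columns $2k$ to $2k+2\rho$, choose
disjoint paths of the Bene\v{s} network that lead from each port to the row
reserved for the corresponding occurrence. Add the edges of these paths, and an
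edge from the end of each path to column $0$ of the same row. From a port there is
now a single path, and it leads to the position that represents the argument.

If $v=1$, then $\langle0,r_v\rangle$ is the goal. If $v=u\vee u'$, it has edges to
both ports. If $v=u\wedge u'$, it has the same edges, with guards $c=0$ and $c=1$.

Suppose $v=[d_i=\beta]\wedge u$ and put $r=r_v$. We recover $d_i$ from the bits of
$r+d$. For $j\leq i$ and $e\in\{0,1\}$, the position $\langle2j+e,r\rangle$ stands
for a carry $e$ into bit $j$ of this sum. For each $\eta\in\{0,1\}$, let
$z=\eta\oplus r_j\oplus e$, and let $e'$ be the majority of $z$, $r_j$ and $e$, where
$r_j$ is bit $j$ of $r$. Add an edge with guard $y_j=\eta$ from
$\langle2j+e,r\rangle$
\begin{itemize}
\item to $\langle2(j+1)+e',r\rangle$ if $j<i$, and
\item to the port of $v$ if $j=i$ and $z=\beta$.
\end{itemize}
For a position $x$ in row $r$, the lowest $k$ bits of $x+d$ are those of $r+d$. So
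the enabled edges from $\langle0,r\rangle$ follow the true carries, with $z=d_j$,
and they reach the port exactly if $d_i=\beta$.

Every cycle of the layout passes through a position that represents a gate.
Eliminating the other positions from the definition of $W_d$ gives the equations of
the program. Hence $\langle0,r_v\rangle\in W_d$ if and only if $v$ is $1$ in the least
solution.

The network edges have displacements $L$ and $L\pm2^j$. The tests use a constant
number of types for each $j<k$, and the remaining edges use a constant number of
types in total.
\end{proof}

Fix such a layout. Let $Z=N+2^k$, $X=\{-1,\dots,N-1\}$ and $Y=\{-1,\dots,Z\}$. For
an integer $z$, let $[z]_X$ and $[z]_Y$ be the nearest elements of $X$ and $Y$.
Number the types $1,\dots,K-1$. For type $j$, with displacement $\Delta$, and for
$0\leq x<N$, $0\leq y<Z$ and $c\in C$, define
\begin{align*}
f_j(x)&=\begin{cases}
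[x+\Delta]_X&\text{if an edge of type $j$ leaves $x$,}\\
[x+\Delta-1]_X&\text{otherwise,}
\end{cases}\\
g_j^c(y)&=\begin{cases}
[y+\Delta]_Y&\text{if the guard of type $j$ holds for $y$ and $c$,}\\
[y+\Delta+1]_Y&\text{otherwise.}
\end{cases}
\end{align*}
The index $K$ is used to restart the program:
\[
f_K(x)=\begin{cases}0&\text{if }x\geq h,\\-1&\text{otherwise,}\end{cases}
\qquad\qquad g_K^c(y)=[y-h-1]_Y.
\]
Finally, $f_j(-1)=g_j^c(-1)=-1$ and $g_j^c(Z)=Z$ for all $j\leq K$.

All these maps are non-decreasing. For $j=K$ this is immediate. For $j<K$, the two
cases of each definition differ by only one, so the larger possible value at an
argument equals the smaller possible value at the next argument. Fixing the least
or greatest element does not affect monotonicity.

As an example, take $k=1$, $N=2$, $h=1$ and $C=\{0\}$, with one edge from $0$ to $1$
whose guard is $y_0=0$. Then $0\in W_d$ exactly for even $d$. Starting with
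$(x,y)=(0,2)$ and alternating the edge and the restart gives
\[
(0,2)\mapsto(1,3)\mapsto(0,1)\mapsto(1,3)\mapsto(0,1)\mapsto\cdots.
\]
The run on input $2$ succeeds and lowers the distance $y-x$ to $1$. On input $1$ the
guard fails, and the penalty cancels the gain of the next restart.

We now define an LTS $M$ with labels $a$ and $b$. Its states are $\bot$, $\top$, the
pairs $(\ell,x)$ and the triples $(\ell,y,c)$, where $x\in X$, $y\in Y$, $c\in C$ and
$0\leq\ell\leq2K+1$. We call $\ell$ the \emph{layer}. The state $\bot$ has no
transitions, and $\top$ has a loop for both labels. The other transitions are
\[
\begin{array}{lll}
(\ell,x)\step{b}(\ell-1,x),&(\ell,y,c)\step{b}(\ell-1,y,c)&(\ell\geq1),\\[2pt]
(0,x)\step{b}\bot,&(0,y,c)\step{b}\bot&(x,y\geq0),\\[2pt]
(\ell,x)\step{a}(\ell+2,x),&(\ell,y,c)\step{a}(\ell+2,y,c)&(\ell<2K\text{ even}),\\[2pt]
(\ell,x)\step{a}(\ell+2,f_j(x)),&(\ell,y,c)\step{a}(\ell+2,g_j^c(y),c')&(\ell=2j-1),\\[2pt]
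(\ell,x)\step{a}\top,&(\ell,y,c)\step{a}\top&(\ell\geq2K),
\end{array}
\]
where $1\leq j\leq K$ and $c'$ ranges over $C$. Let $p_0$ be the pair $(0,0)$ and
$q_0$ the triple $(0,2^k,0)$.

\begin{lemma}\label{lem:chains}
The pairs together with $\bot$ and $\top$ form a chain of $M$. For each $c\in C$, so
do the triples with last component $c$ together with $\bot$ and $\top$.
\end{lemma}
\begin{proof}
Order each of these sets lexicographically, with $\bot$ least and $\top$ greatest.
We check that the union of these orders is a simulation. Let $p$ precede or equal
$q$. The cases $p=\bot$ and $q=\top$ are immediate. In the other cases, if the
states are triples, $q$ answers with the same last component as $p$.

If $p$ lies in a lower layer than $q$, then $q$ enables both labels. After either
label the layers are still strictly ordered, or the first state is $\bot$, or the
second is $\top$. If $p$ and $q$ lie in the same layer, the claim follows because
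all $f_j$ and $g_j^c$ are non-decreasing, and the states of layer $0$ that enable
$b$ form a final part of that layer.
\end{proof}

\begin{lemma}\label{lem:correct}
We have $p_0\simby q_0$ if and only if the program is not valid.
\end{lemma}
\begin{proof}
Suppose that the program is valid. We use the game in which an attacker takes
transitions from $p_0$ and a defender answers them from $q_0$. A strategy that leaves
the defender without an answer shows $p_0\not\simby q_0$.

From $(\ell,x)$ and $(\ell,y,c)$, the word $b^\ell a^jb$ leads both players to layer
$2j-1$ without changing $x$, $y$ or $c$. A further $a$ replaces $(x,y)$ by
$(f_j(x),g_j^c(y))$ and lets the defender pick a new $c$. So the attacker can apply
any index $j$, knowing the current $c$.

Let $(x,y)=(0,d)$ with $0\leq d\leq2^k$. Then $0\in W_d$. As long as $x\neq h$, the
attacker applies the type of a $(d,c)$-enabled edge from $x$ to a position that
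enters $W_d$ at an earlier stage of its inductive definition. Both maps use their
first case, and $y=x+d<Z$ remains true. Thus the play reaches $(h,h+d)$, and index
$K$ takes it to $(0,d-1)$. Starting from $d=2^k$, the attacker eventually reaches
$(0,-1)$. The attacker then descends to layer $0$ and plays $b$, which cannot be
answered.

Now suppose that the program rejects $d$, where $0\leq d<2^k$. Then $0\notin W_d$.
Call $(x,y)$ \emph{safe} if one of the following holds:
\begin{enumerate}
\item $x=-1$ or $y=Z$;
\item $y-x>d$;
\item $y-x=d$ and $x\notin W_d$.
\end{enumerate}
In the first two cases every choice $c$ is called \emph{good} for $(x,y)$. Otherwise,
$c$ is good if no $(d,c)$-enabled edge leads from $x$ into $W_d$. By the definition
of $W_d$, every safe pair has a good choice.

We claim that if $(x,y)$ is safe and $c$ is good, then
$(x',y')=(f_j(x),g_j^c(y))$ is safe for every $j$. We may assume $x'\neq-1$ and
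$y'\neq Z$. Then $x\geq0$ and $y<Z$, and so $y\geq x+d\geq0$. Moreover, the rounding
$[\cdot]_X$ did not increase $x'$, and $[\cdot]_Y$ did not decrease $y'$.

Let $j<K$. Then $y'-x'\geq y-x\geq d$, and we are done unless both are equalities.
In that case both maps used their first case and $y=x+d$. Hence there is a
$(d,c)$-enabled edge from $x$ to $x'$. As $c$ is good, $x'\notin W_d$.

Let $j=K$. Then $x\geq h$, $x'=0$ and $y'\geq(y-x)+(x-h)-1$. If $y-x>d$, this is at
least $d$. If $y-x=d$, then $x\notin W_d$, so $x>h$, and again $y'\geq d$. Since
$0\notin W_d$, the pair $(0,y')$ is safe. This proves the claim.

Relate $(\ell,x)$ to $(\ell,y,c)$ if $(x,y)$ is safe and $c$ is good, and relate
$\bot$ and $\top$ to themselves. A transition to $\bot$ can be answered, because in a
safe pair $x\geq0$ implies $y\geq0$. A transition that applies $f_j$ is answered by
selecting a good $c'$, which exists by the claim. All other transitions keep $x$,
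$y$ and $c$, or lead both states to $\top$. So the relation is a simulation. It
contains $(p_0,q_0)$ because $2^k>d$.
\end{proof}

The two lemmas give the following reduction, which needs no hypothesis.

\begin{theorem}\label{thm:reduction}
Given a program of size $s$ with $k$ variables, let $t=s+2^k$. In time $O(t\log^2t)$
one can construct an LTS with two labels, $O(t\log^2t)$ states and at most three
transitions per state, a cover of its states by at most three sorted chains, and
states $p_0,q_0$ such that
\[
p_0\simby q_0\iff\text{the program is not valid}.
\]
If the program is disjunctive, the LTS is deterministic and two chains suffice.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:layout} there are $O(\rho)$ layers of $O(L\rho)$ states each, where
$L=O(t)$. The transitions can be written down in time proportional to their number.
The rest is Lemmas~\ref{lem:chains} and~\ref{lem:correct}.
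\end{proof}

\begin{theorem}\label{thm:two}
Let $0<\epsilon\leq1$. Suppose that $p\simby q$ can be decided in time
$O(n^{2-\epsilon})$ on deterministic LTSs with two labels and width at most two. Then
satisfiability of deterministic branching programs with $k$ variables and $s\geq k$
nodes can be decided in time $2^{(1-\epsilon/2)k}s^{O(1)}$. If the first algorithm is
randomised, so is the second.
\end{theorem}
\begin{proof}
Keep the first $\lceil k/2\rceil$ variables. For each assignment to the others, make a
copy of the branching program with that assignment substituted. Connect the rejecting
sink of each copy to the start of the next, and that of the last copy to the constant
$1$. Replace the accepting sinks by $0$. A node that tests $d_i$ becomes three gates
computing
\[
([d_i=0]\wedge u_0)\vee([d_i=1]\wedge u_1),
\]
where $u_0,u_1$ are its successors. With the start of the first copy as output, this
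is a disjunctive program of size $O(s2^{k/2})$. It is valid if and only if the
branching program is unsatisfiable. Theorem~\ref{thm:reduction} turns it into an
instance with $n=2^{k/2}s^{O(1)}$ states.
\end{proof}

In a deterministic LTS, simulation is inclusion of traces. Make all states of the two
chains accepting, and send the missing transitions to a rejecting sink. This gives two
deterministic finite automata, each with a linearly ordered set of residual languages.

\begin{corollary}
Under BP-SETH, language inclusion between two deterministic finite automata with $n$
states cannot be decided in time $O(n^{2-\epsilon})$ for any $\epsilon>0$, even if the
alphabet is binary and the residual languages of each automaton are linearly ordered
by inclusion.
\end{corollary}

Groote and Martens pass from the preorder to the equivalence by adding two states
\cite{gm}. In our LTS these states fit into an existing chain.

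\begin{corollary}\label{cor:equiv}
Theorems~\ref{thm:reduction} and~\ref{thm:two} also hold with $\simeq$ in place of
$\simby$, at the same widths, if `deterministic' is weakened to `deterministic except
at one state'.
\end{corollary}
\begin{proof}
Add states $p_1,q_1$ with $p_1\step{a}p_0$, $p_1\step{a}q_0$ and $q_1\step{a}q_0$. Then
$q_1\simby p_1$, and $p_1\simeq q_1$ if and only if $p_0\simby q_0$.

The argument for different layers in Lemma~\ref{lem:chains} applies equally to states
from different chains. So every state of layer $2$ simulates every state of layer $0$.
The pair $(0,-1)$ has an $a$-transition into layer $2$, and therefore
$\bot\simby q_1\simby p_1\simby(0,-1)$. The new states thus extend the chain of pairs.
\end{proof}

\section{Hardness of circuit satisfiability implies that width three has superlinear complexity}
\label{sec:three}
In this section we use the third chain, which allows conjunctions. Programs with
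conjunctions can run a simulation algorithm, so Theorem~\ref{thm:reduction} can be
applied repeatedly. This requires a translation from RAMs to programs with only
polylogarithmic overhead. The following lemma is essentially the simulation of RAMs by
cyclic circuits in \cite{hko,heath}. We include a proof along the same lines, because we
need it for least solutions and with a bound on the construction time.

\begin{lemma}\label{lem:ram}
Fix a deterministic word RAM. Given $T$ and an input of at most $T$ words, some bits of
which are left as variables, one can construct in time $T\log^{O(1)}T$ a program of size
$T\log^{O(1)}T$ that accepts exactly the assignments for which the RAM accepts within
$T$ steps.
\end{lemma}
\begin{proof}
We first arrange that no cell is read twice. Let the RAM begin by storing its input
word by word. Represent its memory as a binary trie of depth $O(\log T)$, with one cell
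per node and null pointers for untouched subtrees. An access reads a path from the
root, and writes fresh copies of the nodes on that path from the bottom up. The cells
just read are then unreachable. Pad each instruction to a fixed number of steps, and let
the machine idle after halting.

We obtain a machine with $\log^{O(1)}T$ bits of internal state that runs for
$T'=T\log^{O(1)}T$ steps, where $T'$ is a power of two. Step $t$ writes cell $t$ and reads
a cell $\alpha_t$. Either $\alpha_t<t$, or $\alpha_t=T'+t$ is a dummy cell that contains
zero. All $\alpha_t$ are distinct. Apart from the read, each step is computed by an acyclic
circuit of polylogarithmic size. The input bits are supplied to the circuits of the steps
that store them.

Next we route the reads. For each dyadic interval $I\subseteq[0,2T')$, make a queue of
$|I|$ slots. It holds the requests $\alpha_t\in I$ in order of time. They fit because they
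are distinct, and they occupy a prefix of the queue. In the queue of $[0,2T')$, request
$\alpha_t$ is in slot $t$.

A request in slot $r$ of the queue of $I$ must move to slot $r'$ of the queue of one half
of $I$. Here $r'$ is the number of earlier requests for that half. A sequence of counters
along the queue computes $r'$ from slots $0,\dots,r$. For each half, use $\log|I|$ further
stages of $|I|$ slots. Stage $j=0,1,\dots$ moves a request down by $2^j$ if bit $j$ of its
shift $e=r-r'$ is set. After $j$ stages the request is in slot
\[
r'+2^j\lfloor e/2^j\rfloor.
\]
Along the requests for one half, $r'$ increases and $e$ does not decrease, so no two
requests meet. We thus have a fixed network of bounded degree with $T\log^{O(1)}T$ slots.
The requests follow disjoint paths to the queues of the singletons $\{\alpha_t\}$, and the
path of a request depends only on that request and earlier ones.

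Finally we write equations. Represent each bit by two gates, meaning `is $0$' and `is
$1$', and translate the acyclic circuits by De Morgan's laws. Each slot has a gate
`occupied', gates for a request and its shift, and gates for an answer. The first $T'$
slots of the queue of $[0,2T')$ are occupied, and its other slots are not. Each link of
the network has a gate `used', which is the conjunction of `its tail is occupied' and
`the request there selects this link'. Every slot outside that first queue is occupied if
some incoming link is used. Its request gates are disjunctions, over the incoming links,
of `used' and the corresponding gate of the value passed along the link. Answers travel
backwards over used links in the same way. The answer gates of the slot of $\{\alpha\}$ are
the conjunctions of `occupied' with the gates for the content of cell $\alpha$. The output
is the gate which says that the last state is accepting.

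Consider the valuation given by the actual run, in which all gates of unoccupied slots and
unused links are $0$ and the auxiliary acyclic circuits are evaluated on their inputs. It is
a solution, so the least solution is below it. Conversely, by induction on $t$, the least
solution has the actual values for the state before step $t$, for cell $t$, for the path of
request $t$ and for its answer. Indeed, these can be derived in that order from the values
for earlier steps. Hence the output is correct.
\end{proof}

Together with Theorem~\ref{thm:reduction}, this shows that every problem decidable in
quasi-linear time after guessing $\log n$ bits reduces in quasi-linear time to simulation at
width three.

Let \texttt{SIM}$_3$ be the problem of deciding $p\simby q$ in an LTS with two labels, at
most three transitions per state and width at most three. By Corollary~\ref{cor:equiv},
everything below also holds if the question is $p\simeq q$.

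\begin{lemma}\label{lem:eliminate}
Suppose that \texttt{SIM}$_3$ can be decided in time $n^{1+\gamma}\log^{O(1)}n$ for a
rational $\gamma\geq0$. Let $\Pi$ be a program of size at most $2^\lambda$ with
$k\leq\lambda^2$ variables, where $\lambda\geq2$. In time
$2^{(1+\gamma)\lambda}\lambda^{O(1)}$ one can construct a program $\Pi'$ of at most that size,
with $\max(0,k-\lceil\lambda\rceil)$ variables, that is valid if and only if $\Pi$ is. If the
algorithm is randomised, so is the construction, and it errs with probability at most
$2^{-\lambda^2}$.
\end{lemma}
\begin{proof}
Call the first $\min(k,\lceil\lambda\rceil)$ variables inner and the others outer. Consider a
RAM that receives $\Pi$ and an assignment to the outer variables. It substitutes the
assignment, applies Theorem~\ref{thm:reduction}, and uses the algorithm for \texttt{SIM}$_3$
to decide whether the resulting program is valid. The LTS has $O(2^\lambda\lambda^2)$ states,
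so this takes time $2^{(1+\gamma)\lambda}\lambda^{O(1)}$. Apply Lemma~\ref{lem:ram} with $\Pi$
fixed and the outer assignment left variable. The result $\Pi'$ accepts an outer assignment if
and only if $\Pi$ accepts all its extensions.

In the randomised case the RAM takes the majority of $O(\lambda^2)$ runs, so that it errs with
probability at most $2^{-2\lambda^2}$ on each outer assignment. Draw all its random bits once,
and fix them as part of its input. There are at most $2^{\lambda^2}$ outer assignments, so a
union bound gives the claim.
\end{proof}

\begin{theorem}\label{thm:three}
Consider satisfiability of Boolean circuits of fan-in two with $k\geq2$ inputs and $s\geq k$
gates.
\begin{enumerate}
\item If \texttt{SIM}$_3$ can be decided in time $O(n^{1+\gamma})$, where $\gamma\geq0$, then
satisfiability can be decided in time $O(2^{\gamma'k}s^{1+\gamma'})$ for every
$\gamma'>\gamma$.
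\item If \texttt{SIM}$_3$ can be decided in time $n\log^{O(1)}n$, then satisfiability can be
decided in time $2^{O(\sqrt{k\log k})}s^{O(1)}$.
\end{enumerate}
If the algorithm for \texttt{SIM}$_3$ is randomised, so is the one for satisfiability.
\end{theorem}
\begin{proof}
De Morgan's laws turn the negation of the circuit into a program of size $s_0=O(s)$, which is
valid if and only if the circuit is unsatisfiable. We apply Lemma~\ref{lem:eliminate} with
increasing values $\lambda_0,\lambda_1,\dots$ until no variable is left. The last program is
then evaluated in linear time, by propagating the value $1$. In both parts $\lambda_0$ is at
least $\log s_0$, $\sqrt k$ and a large constant $\lambda_*$. There are at most
$k\leq\lambda_0^2$ applications, so the total error probability is at most
$\lambda_0^22^{-\lambda_0^2}<1/3$.

For the first part, we may assume that $\gamma$ is rational. Choose a rational $\delta$ with
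$\gamma<\delta<\gamma'$. Take $\lambda_*$ so large that the bound in Lemma~\ref{lem:eliminate}
is at most $2^{(1+\delta)\lambda}$ for all $\lambda\geq\lambda_*$. Put
\[
\mu=\lceil\max(\log s_0,\sqrt k,\lambda_*)\rceil,\qquad\Lambda=\delta k+(1+\delta)\mu.
\]
Let $r$ be the largest integer for which $\lambda_0=\Lambda/(1+\delta)^r$ is at least $\mu$, and
let $\lambda_i=(1+\delta)^i\lambda_0$. After $i$ applications the size is at most
$2^{\lambda_i}$. As $\lambda_0<(1+\delta)\mu$, we have
\[
\sum_{i<r}\lambda_i=\frac{\Lambda-\lambda_0}{\delta}>k.
\]
So $r$ applications remove all variables. The total time is
\[
O(2^\Lambda)=O\bigl(2^{\delta k}(s+2^{\sqrt k})^{1+\delta}\bigr)=O(2^{\gamma'k}s^{1+\gamma'}).
\]

For the second part, take $\lambda_0=\lceil\max(\log s_0,\sqrt{k\log k},\lambda_*)\rceil$ and
$\lambda_{i+1}=\lambda_i+\lceil e\log\lambda_i\rceil$, for a constant $e$ given by
Lemma~\ref{lem:eliminate} with $\gamma=0$. Since $k\log k\leq\lambda_0^2$, the number of
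applications is at most $\lceil k/\lambda_0\rceil=O(\lambda_0/\log\lambda_0)$. As long as
$\lambda_i\leq\lambda_0^2$, each application adds $O(\log\lambda_0)$. For large $\lambda_*$ it
follows that all $\lambda_i$ used are $O(\lambda_0)$. The total time is $2^{O(\lambda_0)}$.
\end{proof}

For $\gamma<1$, the first part says that a truly subquadratic algorithm would improve
exponentially on exhaustive search for all circuits. For small $\gamma$ it gives a lower bound
from an assumption that involves no particular exponent.

\begin{corollary}
Suppose that \texttt{SIM}$_3$ can be decided deterministically in time $O(n^{1+\gamma})$ for
every $\gamma>0$. Then, for every fixed $\kappa$ and $\epsilon>0$, one can decide in time
$O(s^{1+\epsilon})$ whether a circuit of size $s$ has a satisfying assignment with exactly
$\kappa$ ones. In particular $\mathrm{W[P]}$ is contained in non-uniform FPT, and
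$\kappa$-Clique on $v$ vertices can be decided in time $O(v^{2+\epsilon})$.
\end{corollary}
\begin{proof}
As in \cite{adf}, describe the assignment by $\kappa$ distinct indices. For fixed $\kappa$ this
gives a circuit with $\kappa\lceil\log s\rceil$ inputs and $O(s\log s)$ gates. Apply
Theorem~\ref{thm:three} with $\gamma'=\epsilon/(2\kappa+2)$. The problem in the statement is the
defining problem of $\mathrm{W[P]}$, and being a clique is tested by a circuit of size $O(v^2)$.
\end{proof}

\section{Bounded width implies short certificates and an easy acyclic case}\label{sec:last}
In this section we show that the cycles in our construction are needed, and explain why our
lower bounds rest on a hypothesis.

We use the following result of Daskalakis et al.\ \cite{dkmrv}. Given $w$ and a partial order of
width at most $w$ on $n$ elements, with comparisons in constant time, a partition into at most
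$w$ sorted chains can be computed in time $O(w^2n\log n)$. It applies to preorders if equivalent
elements are ordered by their numbers.

\begin{theorem}\label{thm:acyclic}
Given an acyclic LTS and a bound $w$ on its width, one can compute in time
$O(w^2(n+m)\log^3(n+m))$ a data structure that decides $p\simby q$ in constant time.
\end{theorem}
\begin{proof}
Number the states from $0$ so that successors come first, and process them in this order. Once
all states of a dyadic interval have been processed, partition that interval into at most $w$
sorted chains, and store the chain and rank of each state. In total this takes time
$O(w^2n\log^2n)$.

The states before $p$ form $O(\log n)$ dyadic intervals, given by the binary expansion of $p$. In
each of their chains, the states simulated by $p$ form a prefix and the states simulating $p$
form a suffix. We find these by binary search and store them with $p$. Afterwards $p$ can be
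compared with an earlier $q$ in constant time, as the highest bit in which their numbers differ
identifies the interval of $q$.

Before the searches, discard all but one representative of each maximal class among the
$a$-successors of $p$, for each $a$. This leaves at most $w$ successors per label and costs
$O(w)$ comparisons per transition. A search step compares $p$ with an earlier $q$ by the
definition of simulation, using the remaining successors, all of which have been processed. To
test $q\simby p$, first check that $q$ enables no more labels than $p$. With sorted lists of
labels, either test then takes time $O((1+\deg p)(w+\log(n+m)))$, where $\deg p$ is the number of
transitions of $p$. There are $O(w\log^2n)$ such tests for each $p$.
\end{proof}

With cycles, a simulation of bounded width can still be checked quickly.

\begin{theorem}
In an LTS of width at most $w$, every true statement $p\simby q$ has a certificate that can be
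checked in time $O(w(n+m))$. No false statement has one, whatever the width.
\end{theorem}
\begin{proof}
The certificate partitions the states into at most $w$ lists. For each state $u$ and each list,
it names at most one member of the list as the threshold of $u$. Let $E$ consist of all pairs of
consecutive list members, and all pairs of a state and one of its thresholds. Call $(u,v)$
\emph{covered} if $v$ is at or after the threshold of $u$ in the list of $v$. This can be tested
in constant time, and it implies that $(u,v)$ lies in the reflexive transitive closure $E^*$.

For each $(u,v)\in E$ and each $u\step{a}u'$, the certificate names a transition $v\step{a}v'$
such that $(u',v')$ is covered. We check these claims, and check that $(p,q)$ is covered. Each
state is the first component of at most $w+1$ pairs of $E$, which gives the time bound. If the
checks succeed, then $E^*$ is a simulation, by induction on the length of a path in $E$. Hence
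$p\simby q$.

Conversely, take $w$ sorted chains as the lists, and take as thresholds the first members that
simulate $u$. Then $E\subseteq{\simby}$ and the covered pairs are exactly $\simby$, so the
required transitions exist.
\end{proof}

Simulation at any fixed width is therefore decidable in nondeterministic linear time. An
unconditional lower bound $n^{1+\Omega(1)}$ for \texttt{SIM}$_3$ would separate this class from
deterministic almost linear time on the word RAM, which to our knowledge is open.

We do not know whether Theorem~\ref{thm:three} holds at width two. Its proof needs conjunctions,
and these come from choices of the defender. A defender confined to one chain can always take the
highest successor, so our construction does not provide them at width two.

\begin{thebibliography}{99}
\bibitem{ahvw} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams and R.~Williams.
Simulating branching programs with edit distance and friends. In \emph{STOC}, 2016.

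\bibitem{adf} K.~A. Abrahamson, R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues.
\emph{Annals of Pure and Applied Logic} 73, 1995.

\bibitem{becker} R.~Becker, M.~C\'aceres, D.~Cenzato, S.-H. Kim, B.~Kodric, F.~Olivares and N.~Prezza.
Sorting finite automata via partition refinement. In \emph{ESA}, 2023.

\bibitem{bloom} B.~Bloom and R.~Paige.
Transformational design and implementation of a new efficient solution to the ready simulation problem.
\emph{Science of Computer Programming} 24, 1995.

\bibitem{cece} G.~C\'ec\'e.
Foundation for a series of efficient simulation algorithms. In \emph{LICS}, 2017. arXiv:1709.01826.

\bibitem{dkmrv} C.~Daskalakis, R.~M. Karp, E.~Mossel, S.~J. Riesenfeld and E.~Verbin.
Sorting and selection in posets. \emph{SIAM Journal on Computing} 40, 2011.

\bibitem{epry} K.~Etessami, C.~Papadimitriou, A.~Rubinstein and M.~Yannakakis.
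Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020.

\bibitem{gpp} R.~Gentilini, C.~Piazza and A.~Policriti.
Rank and simulation: the well-founded case. \emph{Journal of Logic and Computation} 25, 2015.

\bibitem{gm} J.~F. Groote and J.~Martens.
A quadratic lower bound for simulation. arXiv:2411.14067, 2024.

\bibitem{heath} D.~Heath.
Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

\bibitem{hko} D.~Heath, V.~Kolesnikov and R.~Ostrovsky.
Tri-state circuits: A circuit model that captures RAM. In \emph{CRYPTO}, 2023.

\bibitem{hhk} M.~R. Henzinger, T.~A. Henzinger and P.~W. Kopke.
Computing simulations on finite and infinite graphs. In \emph{FOCS}, 1995.

\bibitem{ip} R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.

\bibitem{km} A.~Ku\v{c}era and R.~Mayr.
Why is simulation harder than bisimulation? In \emph{CONCUR}, 2002.

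\bibitem{leighton} F.~T. Leighton.
\emph{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.

\bibitem{milner} R.~Milner.
An algebraic definition of simulation between programs. In \emph{IJCAI}, 1971.

\bibitem{ow} M.~de Oliveira Oliveira and M.~Wehar.
On the fine grained complexity of finite automata non-emptiness of intersection. In \emph{DLT}, 2020.

\bibitem{eth} OpenAI.
The exponential time hypothesis is false. Preprint, October 2026. \url{https://github.com/openai/math}.

\bibitem{pt} R.~Paige and R.~E. Tarjan.
Three partition refinement algorithms. \emph{SIAM Journal on Computing} 16, 1987.

\bibitem{pp} R.~Paturi and P.~Pudl\'ak.
On the complexity of circuit satisfiability. In \emph{STOC}, 2010.

\bibitem{rt} F.~Ranzato and F.~Tapparo.
An efficient simulation algorithm based on abstract interpretation.
\emph{Information and Computation} 208, 2010.

\bibitem{sw} A.~Z. Salamon and M.~Wehar.
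Superlinear lower bounds based on ETH. In \emph{STACS}, 2022.

\bibitem{williams} R.~Williams.
Improving exhaustive search implies superpolynomial lower bounds.
\emph{SIAM Journal on Computing} 42, 2013.
\end{thebibliography}
\end{document}
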